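# SHARP INTERIOR REGULARITY FOR PLANAR POISSON CONTROL PROBLEMS WITH A POINTWISE CONSTRAINT ON THE GRADIENT OF THE STATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed control of the Poisson equation with $L^2$ control cost and the constraint $|\nabla y|\le\psi$ is studied, with control bounds absent or inactive. In two dimensions, for positive $\psi\in C^{2,\beta}$ and data in $L^p$, $p>2$, the optimal state is shown to be locally of class $C^{2,1/2}$ and the optimal control locally of class $C^{0,1/2}$. The Lagrange multiplier locally satisfies $\lambda(B_r)\le Cr$. Nothing is assumed about the active set, and all three exponents are sharp. In three dimensions the result fails: the optimal control can be discontinuous for $\psi\equiv1$ and smooth data. In both dimensions the multiplier can fail to be square integrable in the interior of the active set.

**Key words.** gradient constraints, optimal regularity, Lagrange multiplier, fourth-order variational inequality, Moreau–Yosida regularization, Lebesgue spine

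**AMS subject classifications.** 49N60, 49K20, 35J86, 35R35, 31A30

## 1. Introduction

The optimality theory for elliptic control problems with a constraint $|\nabla y|\le\psi$ on the state $y$ is usually set in spaces of continuously differentiable states, and it produces a multiplier which is a measure [5, 10]. Controls in $L^2$ do not give such states in dimension $d\ge2$. One therefore imposes pointwise control bounds [7, 10] or uses an $L^r$ cost with $r>d$ [15]. Whether the optimal control actually needs this help is a question of regularity, and the accuracy of discretizations depends on the same question.

For constraints on $y$ itself much is known, beginning with the work on the biharmonic obstacle problem [4, 9]. Under mild assumptions the optimal control is bounded and belongs to $H^1$ [6]. For regular data and active sets, the multiplier is an $L^2$ function in the interior of the active set [2]. For gradient constraints, Brenner, Sung, and Wollner [3] proved $y\in H^3$ in one dimension. They left open the higher-dimensional case, which they formulated with componentwise bounds. Hintermüller and Kunisch [10, section 4] observed numerically that the multiplier appears to be irregular even inside the active set. We know of no published result on continuity of the optimal control for $d\ge2$.

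This paper determines the interior regularity for the planar Poisson equation with $L^2$ cost. Let $\psi\in C^{2,\beta}$ be positive, let the data belong to $L^p$ with $p>2$, and let control bounds be absent or inactive. Then the state, the control $u$, and the multiplier $\lambda$ satisfy
$$y\in C^{2,1/2},\qquad u\in C^{0,1/2},\qquad \lambda(B_r)\le Cr$$
locally (Theorem 4.1). On rectangles, with constant $\psi$ and no control bounds, $y$ and $u$ have this regularity up to the boundary. Other boundaries are not treated. Theorem 5.1 shows that none of the exponents can be improved, and that for $d=3$ the optimal control need not be continuous. It also shows that the structure theorem of [2] has no counterpart for gradient constraints, as the computations in [10] suggested.

The proof rests on the slack $g=(\psi^2-|\nabla y|^2)/2$. Up to a regular remainder, $g$ is biharmonic where it is positive, but unlike in the obstacle problem $\Delta^2g$ has no sign. We show that nonnegativity of $g$ alone gives $g\in C^{1,1/2}$ and a maximum principle. These lead to the quantitative complementarity relation
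$$\lambda(B_r)\,\sup_{B_r}g\le Cr^3,$$
from which the regularity of $u$ follows by differentiating averages of $\lambda$ along the gradient flow of $y$.

Several ingredients have precedents. Weighted energy estimates giving sharp Hölder exponents for clamped plates, under geometric conditions on the boundary, are due to Kondrat'ev, Oleinik, and their collaborators [11, 12]. In section 3.1 nonnegativity replaces those conditions. The sign of the Laplacian on the contact set is central in [4]. The computation in Lemma 2.1 resembles estimates for transport densities [8]. The planar example is built on the semicircle law, which solves the related equilibrium problem for dislocations [14], and the spatial example is modeled on Lebesgue's spine.

Section 2 introduces the problem and its optimality system. Section 3 studies nonnegative functions that are biharmonic on their positivity set. The regularity theorem is proved in section 4, and section 5 contains the examples. An approximation lemma is deferred to the appendix.

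## 2. The optimality system and its Sobolev regularity

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain. We consider
$$\text{(P)}\qquad\begin{cases}\text{minimize }\ \frac\nu2\|y\|_{L^2}^2-(f_d,y)_{L^2}+\frac12\|u\|_{L^2}^2\\ \text{subject to }\ -\Delta y=u,\quad y\in H_0^1(\Omega),\quad|\nabla y|\le\psi\ \text{ a.e. in }\Omega,\end{cases}$$
under the following hypotheses.

(H1) $\psi\in C^{2,\beta}_{\rm loc}(\Omega)$ for some $\beta>0$, and $\inf\psi>0$.

(H2) $\nu\ge0$, and $f_d\in L^p(\Omega)$ for some $p>2$.

The tracking functional $\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2$ corresponds to $\nu=1/\alpha$ and $f_d=y_d/\alpha$. Since $y=0$ is feasible, coercivity and strict convexity give a unique solution. Below, $C$ and $c$ are generic positive constants, and we write $b=\nabla y$.

DEFINITION 2.1. *Let $D\subset\mathbb R^d$ be open, $0<\psi\in C^{2,\beta}_{\rm loc}(D)$, and $f\in L^p_{\rm loc}(D)$, where $\beta>0$ and $p>2$. A KKT pair in $D$ consists of $y\in H^2_{\rm loc}(D)\cap C^1(D)$ with $|b|\le\psi$ and a Radon measure $\lambda\ge0$, supported in the active set $K=\{|b|=\psi\}$, such that*
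$$\int\Delta y\,\Delta\zeta+\int b\cdot\nabla\zeta\,d\lambda=\int f\zeta\qquad\text{for all }\zeta\in C_c^\infty(D).\tag{2.1}$$

By mollification, (2.1) extends to compactly supported $\zeta\in H^2\cap C^1$.

The definition covers the control-constrained tracking problem of [10] with $A=-\Delta$, $G=\nabla$, $u_d=0$, and data as above. On any open part of the control domain where the multipliers of the control bounds vanish, the adjoint state equals $\alpha u$. The adjoint equation, divided by $\alpha$, is then (2.1).

For (P), a KKT pair is obtained by Moreau–Yosida regularization.

LEMMA 2.1. *Let* (H1) *and* (H2) *hold. The optimal state of* (P) *belongs to a KKT pair in $\Omega$ with $f=f_d-\nu y$. If $\Omega$ is a rectangle and $\psi$ is constant, then the same is true in $\mathbb R^2$ for the extensions of $y$ and $f$ by odd reflections.*

*Proof.* For $\gamma>0$, drop the constraint and add $\frac\gamma2\|(|\nabla y|-\psi)^+\|^2_{L^2}$ to the cost. The minimizer $y_\gamma$ satisfies (2.1) with
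$$f_\gamma=f_d-\nu y_\gamma,\qquad\lambda_\gamma=\gamma(1-\psi/|b_\gamma|)^+,$$
for all $\zeta\in H_0^1(\Omega)$ with $\Delta\zeta\in L^2(\Omega)$. The choice $\zeta=y_\gamma$ bounds $\|\Delta y_\gamma\|_{L^2}$ and $\int\lambda_\gamma|b_\gamma|^2$, and hence $\int\lambda_\gamma$, uniformly in $\gamma$. Since $\lambda_\gamma b_\gamma\in H^1_{\rm loc}$, we have $y_\gamma\in H^4_{\rm loc}$.

Omit the index $\gamma$ and take $\zeta=-\eta^2\Delta y$ with a cutoff function $\eta\ge0$. Then
$$\int\lambda\,b\cdot\nabla\zeta=\int\eta^2\lambda|Db|^2+\frac12\int\nabla(\eta^2\lambda)\cdot\nabla|b|^2-\int\lambda\,\Delta y\;b\cdot\nabla\eta^2 .$$
As $\lambda$ is a nondecreasing function of $|b|^2/\psi^2$, we have $\frac12\nabla\lambda\cdot\nabla|b|^2\ge|b|^2\nabla\lambda\cdot\nabla\log\psi$. Integrating the resulting term by parts gives
$$\int\lambda\,b\cdot\nabla\zeta\ge\int\lambda\big(\eta^2|Db|^2-C\eta|b||Db|-C|b|^2\big)\ge-C .$$
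Thus (2.1) bounds $\int\eta^2|\nabla\Delta y|^2$, and $y_\gamma$ is bounded in $H^3_{\rm loc}$.

Comparison of costs shows that every weak limit of $y_\gamma$ as $\gamma\to\infty$ is feasible and optimal. Since $d\le3$, the convergence holds in $C^1_{\rm loc}$. A weak-$*$ limit of $\lambda_\gamma$ is therefore supported in $K$ and satisfies (2.1).

On a rectangle, the alternating sum of the reflections of $\zeta\in C_c^\infty(\mathbb R^2)$ is an admissible test function. Hence the odd extension of $y_\gamma$ solves the regularized equation in $\mathbb R^2$, and the same argument applies. $\square$

LEMMA 2.2. *Every KKT pair satisfies $y\in H^3_{\rm loc}(D)$.*

*Proof.* Fix a unit vector $e$ and a cutoff function $\eta\ge0$. For small $h>0$ put $\delta_hv=v(\cdot+he)-v$, $\delta_h^2=\delta_h+\delta_{-h}$, and
$$E(h)^2=\int\eta^2\big(|\delta_hb|^2+|\delta_{-h}b|^2\big)\,d\lambda .$$
We use $\zeta=\eta^2\delta_h^2y$ in (2.1). On $K$ the constraint gives
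$$2b\cdot\delta_h^2b\le\delta_h^2(\psi^2)-|\delta_hb|^2-|\delta_{-h}b|^2 .$$
Moreover, $\delta_h^2y=\int_0^he\cdot(\delta_sb-\delta_{-s}b)\,ds$. Therefore
$$\int b\cdot\nabla\zeta\,d\lambda\le Ch^2-\tfrac12E(h)^2+C\int_0^hE(s)\,ds .$$
Locally $\|\delta_hb\|_{L^2}\le Ch$ and $\|\delta_h^2y\|_{L^2}\le Ch^2$. Hence $|\int f\zeta|\le Ch^2$, and summation by parts together with Young's inequality yields $\int\Delta y\,\Delta\zeta\le-\frac12\|\eta\,\delta_h\Delta y\|_{L^2}^2+Ch^2$. Altogether,
$$\|\eta\,\delta_h\Delta y\|_{L^2}^2+E(h)^2\le C\,I(h),\qquad I(h):=h^2+\int_0^hE(s)\,ds .$$
It follows that $I'\le C\sqrt I$, so $I(h)\le Ch^2$. Thus $\Delta y\in H^1_{\rm loc}$. $\square$

## 3. Nonnegative functions that are biharmonic on their positivity set

In sections 3 and 4 we have $d=2$. A pair $(w,w_0)\in H^2(B_2)\times W^{2,8}(B_2)$ is called *admissible* if $w\ge0$ and $w-w_0$ is biharmonic in the open set $\{w>0\}$. By Lemma A.1, an admissible pair satisfies
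$$\int\Delta(w-w_0)\,\Delta(\chi w)=0\qquad\text{for }0\le\chi\in C_c^\infty(B_2).\tag{3.1}$$

### 3.1. A weighted inequality and the exponent 1/2

For a real function $v=\sum_{n\in\mathbb Z}v_ne^{in\theta}$ on the circle, set
$$Q_\sigma(v)=2\pi\sum_nq_n(\sigma)|v_n|^2,\qquad q_n(\sigma)=\sigma^4-2(n^2+1)\sigma^2+(n^2-1)^2 .$$

LEMMA 3.1. *If $0\le v\in H^2(S^1)$ and $0\le\sigma\le\frac12$, then $Q_\sigma(v)\ge c(1-2\sigma)\|v\|_{H^1}^2$.*

*Proof.* We have $q_n(\sigma)-q_n(\frac12)\ge(\frac14-\sigma^2)(2n^2+\frac32)$, so it suffices to show $Q_{1/2}(v)\ge0$. The numbers $q_n=q_n(\frac12)=(n^2-\frac14)(n^2-\frac94)$ are positive except for $n=\pm1$. Since $q_0>0$ and $v\ge0$, subtracting $\min v$ does not increase $Q_{1/2}(v)$. After a rotation we may thus assume $v(0)=v'(0)=0$, that is,
$$\sum\operatorname{Re}v_n=\sum n\operatorname{Im}v_n=0 .$$
The sums of $(n^2-\frac14)^{-1}$ and $(n^2-\frac94)^{-1}$ over $\mathbb Z$ telescope to zero. By partial fractions,
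$$\sum_{|n|\ne1}\frac1{q_n}=\sum_{|n|\ne1}\frac{n^2}{q_n}=\frac2{|q_1|}.$$
The Cauchy–Schwarz inequality now gives $4(\operatorname{Re}v_1)^2\le\frac2{|q_1|}\sum_{|n|\ne1}q_n(\operatorname{Re}v_n)^2$, and the same for the imaginary parts. Adding the two inequalities proves the claim. $\square$

LEMMA 3.2. *There are $\varepsilon,c>0$ with the following property. If $r>0$ and $\eta=(|x|^\varepsilon+r^\varepsilon)^{-1/\varepsilon}$, then*
$$\int\Delta w\,\Delta(\eta w)\ge\frac cr\int_{B_r}|D^2w|^2$$
*for every compactly supported $w\in H^2(\mathbb R^2)$ with $w\ge0$ and $w(0)=0$.*

*Proof.* For fixed $r$ we have $|D^j\eta|\le C|x|^{\varepsilon-j}$ near $0$, $j=1,2$. By the Sobolev embeddings, multiplication by $\eta$ is continuous on the $H^2$ functions that vanish at $0$ and have support in a fixed disc. In view of Lemma A.1, we may assume that $w$ is smooth and vanishes near $0$.

Write $x=e^t(\cos\theta,\sin\theta)$, $v=\eta^{1/2}w/|x|$, and
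$$\sigma(t)=-\tfrac12\partial_t\log\eta=\frac{|x|^\varepsilon}{2(|x|^\varepsilon+r^\varepsilon)}\in(0,\tfrac12).$$
Since $\sigma'=\varepsilon\sigma(1-2\sigma)$, the first three derivatives of $\sigma$ are bounded by $C\varepsilon(1-2\sigma)$. The integral in question equals
$$\iint v\,\big[(\partial_t+\sigma)^4-2(1-\partial_\theta^2)(\partial_t+\sigma)^2+(1+\partial_\theta^2)^2\big]v\,d\theta\,dt .$$
With norms taken on $S^1$, integration by parts turns this into
$$\int\Big(\|v_{tt}\|^2+(2-6\sigma^2)\|v_t\|^2+2\|v_{t\theta}\|^2+Q_\sigma(v)+\mathcal E\Big)\,dt .$$
Here $\mathcal E$ collects the terms containing derivatives of $\sigma$, and
$$|\mathcal E|\le C\varepsilon(1-2\sigma)\big(\|v\|_{H^1}^2+\|v_t\|^2\big).$$
Note that $2-6\sigma^2\ge\frac12$. By Lemma 3.1, for small $\varepsilon$ the quantity $|\mathcal E|$ is at most half the sum of the other terms, all of which are nonnegative.

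For $|x|\le r$ we have $\eta\ge c/r$ and $\sigma\le\frac14$. Lemma 3.1 and the bound $Q_\sigma(v)\ge\|v_{\theta\theta}\|^2-C\|v\|_{H^1}^2$ then give $Q_\sigma(v)\ge c\|v\|^2_{H^2}$. Hence the integral over $t\le\log r$ controls $\int_{B_r}\eta|D^2w|^2$. $\square$

PROPOSITION 3.1. *Let $(w,w_0)$ be admissible and $N=\sup w+\|D^2w_0\|_{L^8}$. Then $\|w\|_{C^{1,1/2}(B_{3/2})}\le CN$, and*
$$\int_{B_r(x)}|D^2w|^2\le CN^2r\qquad\text{for }x\in B_{3/2},\ r\le\tfrac18.\tag{3.2}$$

*Proof.* Let $N=1$. Using the fourth power of a cutoff function in (3.1) gives the Caccioppoli estimate $\|w\|_{H^2(B_{15/8})}\le C$.

Consider a zero of $w$ in $B_{7/4}$, translate it to the origin, and set $E(s)=\int_{B_s}|D^2w|^2$ for $s\le\frac18$. On $B_s$, the function $w$ differs from an affine function by at most $CsE(s)^{1/2}$. Since $w\ge0=w(0)$, that affine function obeys the same bound. Consequently,
$$\big\|\,|D^2w|+s^{-1}|\nabla w|+s^{-2}w\,\big\|_{L^2(B_s)}\le CE(s)^{1/2}.\tag{3.3}$$
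Let $0\le\chi\in C_c^\infty(B_{1/8})$ equal $1$ on $B_{1/16}$. By the continuity noted in the preceding proof, (3.1) also holds with $\eta\chi^2$ in place of $\chi$. Lemma 3.2, applied to $\chi w$, gives for $r\le\frac1{16}$
$$\frac{cE(r)}r\le C+\int\Delta w\,\Delta(\eta\chi^2w)=C+\int\Delta w_0\,\Delta(\eta\chi^2w).$$
We split the last integral into dyadic annuli and use (3.3), $|D^j\eta|\le C\eta|x|^{-j}$, and $\|\Delta w_0\|_{L^2(B_s)}\le Cs^{3/4}$. For all $r\le\frac18$ we obtain
$$\frac{E(r)}r\le C+C\sum_{s=2^{-j}\le1/8}\frac{s^{3/4}E(s)^{1/2}}{\max(r,s)}.$$
Thus $A=\sup_{r_0\le r\le1/8}E(r)/r$ satisfies $A\le C+CA^{1/2}$ for every $r_0>0$. Hence $E(r)\le Cr$.

Now let $x\in B_{3/2}$ and $\varrho=\min(\operatorname{dist}(x,\{w=0\}),\frac1{24})$. For $r\ge\varrho/2$, (3.2) follows from what has been shown. For $r<\varrho/2$, the interior estimate for the biharmonic function $w-w_0$ in $B_\varrho(x)$ bounds the integral by $C(r/\varrho)^2\varrho+Cr^{3/2}\le Cr$. Morrey's lemma completes the proof. $\square$

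### 3.2. A maximum principle and quadratic growth

We use two facts about a bounded open set $U\subset\mathbb R^2$; see [1, Chapters 5 and 6].

- A subharmonic function that is bounded above, and has nonpositive upper limits on $\partial U$ outside a polar set, is nonpositive.
- Outside a polar set every point of $\partial U$ is regular, that is, Perron solutions attain continuous boundary data there.

LEMMA 3.3. *Let $(w,w_0)$ be admissible with $w\le1$, $w_0\in C^2$, and $|D^2w_0|\le1$. Then $\Delta w\ge-C$ in $B_1\cap\{w>0\}$. Moreover, for all $x_0\in B_1\cap\partial\{w>0\}$ outside a polar set,*
$$\liminf_{x\to x_0,\ w(x)>0}\Delta w(x)\ge0 .$$

*Proof.* Let $0\le\chi\in C_c^\infty(B_{3/2})$ equal $1$ on $B_1$, and set $U=\{\chi w>0\}$ and $h=\Delta(w-w_0)$. Let $\xi$ be the logarithmic potential with $\Delta\xi=2\operatorname{div}(h\nabla\chi)-h\Delta\chi$. By (3.2) we have $\int_{B_r(x)}|h|\le Cr^{3/2}$, so $\xi$ is continuous and $|\xi|\le C$ in $B_2$. The function $H=\chi h-\xi$ is harmonic in $U$, and
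$$\Delta(\chi w)=H+F,\qquad F=\xi+\chi\Delta w_0+2\nabla\chi\cdot\nabla w+w\Delta\chi .$$
Here $F$ is continuous on $\overline U$ and $|F|\le C$.

Let $s\ge F$ be bounded and harmonic in $U$. Then $G=\max(-H-s,0)$ is subharmonic and belongs to $L^2(U)$. Where $G>0$ we have $\Delta(\chi w)\le-G$. Approximating $\chi w$ as in Lemma A.1, we find
$$0\le\int_UG\,\Delta(\chi w)\le-\int_UG^2 .$$
Thus $G=0$, which means $\Delta(\chi w)\ge F-s$ in $U$. The choice $s=\sup F$ gives the first assertion.

For the second, let $x_0$ be regular and let $s_0$ be the Perron solution with data $|x-x_0|^2$. Then $s_0\ge|x-x_0|^2$, and $s_0\to0$ at $x_0$. Take $s=F(x_0)+\delta+C_\delta s_0$ with $C_\delta$ large, and let $\delta\to0$. $\square$

PROPOSITION 3.2. *For $0<\beta\le\frac16$ there are $\delta\in(0,\frac12)$ and $C$ with the following property. Let $(w,w_0)$ be admissible with $w\le1$ and $\|D^2w_0\|_{C^{0,\beta}}\le1$, and let $0<r\le\frac12$. If*
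$$\operatorname{dist}(te_1,\{w=0\})\le\delta\,(|t|^{4/3}+r)\qquad\text{for }|t|\le\tfrac12,$$
*then $w\le Cr^2$ in $B_r$.*

*Proof.* We may subtract from $w_0$ its second-order Taylor polynomial at $0$. Put
$$A=1+\sup_{B_2}\frac{w}{(|x|+r)^2},\qquad A'=1+\delta^{1/2}A .$$
For $|t|\le\frac12$ and $s=|t|+r$ we have $w\le4As^2$ in $B_s(te_1)$. We apply Proposition 3.1, rescaled to this disc. Since $\nabla w=0$ on $\{w=0\}$, the hypothesis gives
$$w(te_1)\le CA'(t^2+r^2),\qquad|\nabla w(te_1)|\le CA'\big(|t|^{7/6}+(r|t|)^{1/2}+r\big).\tag{3.4}$$

Let $U=\{x\in B_{1/2}:x_2>0,\ w(x)>0\}$ and $\mathcal L=x_2\Delta-2\partial_2$. We use the classical identities
$$\Delta\mathcal L=x_2\Delta^2,\qquad\mathcal L|x|^2=0,\qquad\mathcal L(x_2\xi)=-2\xi\ \text{ for harmonic }\xi .$$
Let $\vartheta\in[-\frac\pi2,\frac\pi2]$ be the polar angle measured from $e_2$, and choose the harmonic function
$$\xi=C_\beta x_2-|x|^{1+\beta}\cos((1+\beta)\vartheta)+(r|x|)^{1/2}\cos(\vartheta/2)+r .$$
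For large $C_\beta$ it satisfies, in the upper unit half-disc,
$$c\big(|x|^{1+\beta}+(r|x|)^{1/2}+r\big)\le\xi\le C(|x|+r).$$
In particular, $|\mathcal Lw_0|\le C|x|^{1+\beta}\le C\xi$.

The function $Z=\mathcal L(w-w_0)$ is harmonic in $U$, and $Z\ge-C$ by Lemma 3.3. Outside a polar set, its lower limits on $\partial U$ are at least $-CA'\xi$. On the arc this holds because $\xi\ge c$. On the diameter it follows from (3.4) and $\Delta w\ge-C$. At the remaining boundary points we have $\nabla w=0$, and the second part of Lemma 3.3 applies.

Hence $Z\ge-CA'\xi$, and so $\mathcal Lw\ge-CA'\xi$ in $U$. For a suitable $C$, the function
$$w-CA'\big(x_2\xi+|x|^2+r^2\big)$$
is therefore a subsolution for $\mathcal L$ in $U$. It is continuous on $\overline U$ and, by (3.4), nonpositive on $\partial U$. Since $\mathcal L$ is locally uniformly elliptic in $U$, the strong maximum principle gives $w\le CA'(|x|+r)^2$ in $U$.

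The lower half-disc is treated in the same way, and outside $B_{1/2}$ the bound is trivial. Thus $A\le C(1+\delta^{1/2}A)$, and a small $\delta$ gives $A\le C$. $\square$

## 4. Optimal regularity in the plane

Let $(y,\lambda)$ be a KKT pair in $D\subset\mathbb R^2$, let $u=-\Delta y$, and fix a disc $B\Subset D$. All estimates in this section are uniform for centers in a compact subset of $B$ and for radii below a threshold depending on that subset. Constants may depend on the pair. By Lemma 2.2, $D^2y\in L^s(B)$ for all $s<\infty$, and $b\in C^{0,2/3}(\overline B)$.

### 4.1. The equation for the slack

Put
$$g=\tfrac12(\psi^2-|b|^2),\qquad\Sigma=\big(|D^2y|^2-\tfrac32(\Delta y)^2\big)\mathrm{id}+2\Delta y\,D^2y .$$
With $\Gamma$ the fundamental solution of $\Delta^2$, define
$$g_0=\tfrac12\psi^2-\Gamma*\big(\operatorname{div}\operatorname{div}(1_B\Sigma)+\operatorname{div}(1_Bfb)\big).$$
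Then $0\le g\in H^2(B)$, and $g_0\in W^{2,8}(B)$ by the Calderón–Zygmund estimates.

LEMMA 4.1. *We have $g,g_0\in C^{1,1/2}_{\rm loc}(B)$, and for all $\Theta\in C_c^\infty(B)$*
$$\int\big(D^2\Theta(b,b)+\psi\nabla\psi\cdot\nabla\Theta\big)\,d\lambda=-\int(g-g_0)\,\Delta^2\Theta .\tag{4.1}$$

*Proof.* For smooth $y$, differentiation shows that $\frac12\Delta^2|b|^2-\operatorname{div}(b\,\Delta^2y)$ and $\operatorname{div}\operatorname{div}\Sigma$ both equal
$$\Delta|D^2y|^2+|\nabla\Delta y|^2+2D^2y:D^2\Delta y-\Delta y\,\Delta^2y .$$
By density we obtain, for $y\in H^3$,
$$-\int(g-g_0)\,\Delta^2\Theta=\int f\,b\cdot\nabla\Theta-\int\Delta y\,\Delta(b\cdot\nabla\Theta).\tag{4.2}$$
By (2.1), the right-hand side vanishes if $\operatorname{supp}\Theta\cap K=\emptyset$. Thus $g-g_0$ is biharmonic in $\{g>0\}$, and Proposition 3.1 gives $g\in C^{1,1/2}_{\rm loc}$. In particular, $\nabla g=0$ on $K$.

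Let $k_\varepsilon$ be a mollifier and $b_\varepsilon=k_\varepsilon*b$. Since $Db_\varepsilon$ is symmetric,
$$(b\cdot\nabla)b_\varepsilon(x)=\tfrac12\nabla(k_\varepsilon*|b|^2)(x)-\tfrac12\int\nabla k_\varepsilon(z)\,|b(x-z)-b(x)|^2\,dz .$$
The last term is $O(\varepsilon^{1/3})$. Hence $(b\cdot\nabla)b_\varepsilon\to\psi\nabla\psi-\nabla g$ locally uniformly. Inserting $\zeta=b_\varepsilon\cdot\nabla\Theta$ into (2.1) and passing to the limit turns (4.2) into (4.1). $\square$

We write $m(x,r)=\lambda(B_r(x))/r$.

LEMMA 4.2. *For $r\le R$ we have $m(x,r)\le C\big(m(x,R)+R^{1/2}\big)$. In particular, $m\le C$, and there is $C_1$ such that*
$$m(x,R)\ge c\,m(x,r)\qquad\text{whenever }r\le R\text{ and }m(x,r)\ge C_1R^{1/2}.\tag{4.3}$$

*Proof.* We may assume $x=0$ and $r\le R/2$. In (4.1) take $\Theta(z)=\chi(z/R)(r^2+|z|^2)^{1/2}$, where $\chi\in C_c^\infty(B_1)$ equals $1$ on $B_{1/2}$. Then $D^2\Theta\ge c/r$ on $B_r$, while $D^2\Theta\ge-C/R$ and $|\nabla\Theta|\le C$ everywhere. Since $|b|=\psi$ on $K$, the left-hand side of (4.1) is at least $c\,m(0,r)-C\,m(0,R)$.

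On the right-hand side we subtract from $g-g_0$ its first-order Taylor polynomial. This gives the upper bound $C\int_{B_R}|z|^{3/2}|z|^{-3}\,dz\le CR^{1/2}$. $\square$

### 4.2. Averages of the multiplier along curves

Fix a radial mollifier $k$ that is positive exactly on $B_1$, and let $k_r=r^{-2}k(\cdot/r)$. Let $\varphi$ be the radial solution of $\Delta\varphi=k-k_{1/2}$ that vanishes outside $B_1$. It is smooth, and it is radially decreasing and positive in $B_1$. With $\varphi_r=\varphi(\cdot/r)$, set
$$T(x,r)=\int b(z)\cdot\nabla\varphi_r(z-x)\,d\lambda(z).$$
For $0<\theta<1$ we have the implication
$$|T(x,r)|\le Cr^\theta\text{ locally uniformly}\quad\Longrightarrow\quad y\in C^{2,\theta}_{\rm loc}(B).\tag{4.4}$$
Indeed, (2.1) gives $(k_r-k_{r/2})*u=T(\cdot,r)+O(r)$, so $|u-k_r*u|\le Cr^\theta$. The identity
$$\nabla(k_r-k_{2r})*u=\nabla k_r*(u-k_{2r}*u)-\nabla k_{2r}*(u-k_r*u)$$
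and dyadic summation give $|\nabla k_r*u|\le Cr^{\theta-1}$. Hence $u\in C^{0,\theta}_{\rm loc}$, and the Schauder estimates apply.

To estimate $T$, let $X$ be a $C^2$ curve and consider
$$S_r(t)=\int\varphi_r(z-X(t))\,d\lambda(z)\ge0 .$$
Suppose that $1\le\kappa\le C/r$, that $|X''|\le\kappa$, and that $|X'(t)-b(z)|\le\kappa r$ for $z\in B_r(X(t))$. We differentiate under the integral and replace $X'$ by $b$. The bound $\lambda(B_r)\le Cr$ and (4.1) then yield
$$|S_r'+T(X,r)|\le C\kappa r,\qquad|S_r''|\le C\kappa+\Big|\int(g-g_0)\,\Delta^2\varphi_r(\cdot-X)\Big|\le C\kappa+Cr^{-1/2}.\tag{4.5}$$
Since $S_r(\pm\tau)\ge0$, Taylor's formula gives the Glaeser-type inequality
$$|S_r'(0)|\le\frac{S_r(0)}\tau+\tau\sup_{|t|\le\tau}|S_r''(t)|.\tag{4.6}$$

LEMMA 4.3. *We have $y\in C^{2,1/4}_{\rm loc}(B)$, and $g_0\in C^{2,\beta}_{\rm loc}(B)$ for some $\beta\in(0,\frac16]$.*

*Proof.* Take $X(t)=x+tb(x)$ and $\tau=r^{3/4}$. Since $b\in C^{0,2/3}$, we may use $\kappa=Cr^{-1/2}$ for $|t|\le\tau$. Then (4.5) and (4.6) give $|T(x,r)|\le Cr^{1/4}$, and (4.4) applies. Now $\Sigma$ is locally Hölder continuous, and $\Gamma*\operatorname{div}(1_Bfb)\in W^{3,p}_{\rm loc}$ with $p>2$. This gives the assertion on $g_0$. $\square$

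From here on, $X$ solves $X'=b(X)$ with $X(0)=x$. As $b\in C^1$, (4.5) holds with $\kappa=C$ for all small $r$. As $g_0\in C^2$, it also gives
$$|S_r''(t)|\le C+Cr^{-2}\sup_{B_r(X(t))}g.\tag{4.7}$$

### 4.3. Quantitative complementarity and the main result

LEMMA 4.4. *We have $m(x,r)\,\sup_{B_r(x)}g\le Cr^2$.*

*Proof.* Let $m=m(x,r)>0$. Then $B_r(x)$ meets $K$, so $|b(x)|\ge c$, and Lemma 4.1 gives
$$g\le C\rho^{3/2}\ \text{ in }B_{2\rho}(x)\qquad\text{for }\rho\ge r.\tag{4.8}$$
Put $\ell=\varepsilon m^2$, with a small constant $\varepsilon$ to be fixed below. If $\ell$ is bounded by a constant multiple of $r$, the claim follows from (4.8). We may therefore assume that $r/\ell$ is smaller than any prescribed constant.

We first show that $K$ comes close to every point of a segment through $x$. For $r\le\rho\le c_0m^2$ with $c_0$ small, (4.3) gives $S_{2\rho}(0)\ge cm\rho$. If $B_{2\rho}(X(t))$ misses $K$, then $S_{2\rho}(t)=S_{2\rho}'(t)=0$. In that case (4.5) gives $cm\rho\le Ct^2\rho^{-1/2}$, that is,
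$$\rho\le C'|t|^{4/3}m^{-2/3}.$$
This fails for $\rho=r+C'|t|^{4/3}m^{-2/3}$, which is an admissible radius if $|t|\le\ell/|b(x)|$ and $\varepsilon$ is small. Hence $\operatorname{dist}(X(t),K)\le2\rho$ for this $\rho$.

Moreover, $|X(t)-x-tb(x)|\le Ct^2\le C|t|^{4/3}m^{-2/3}$, because $m\le C$. With $e=b(x)/|b(x)|$ we obtain
$$\operatorname{dist}(x+te,K)\le C_2\big(r+|t|^{4/3}m^{-2/3}\big)\qquad\text{for }|t|\le\ell,$$
where $C_2\ge1$ does not depend on $\varepsilon$.

Rotate so that $e=e_1$, and set
$$(w,w_0)(z)=\frac{(g,g_0)(x+\ell z)}{C_3\,\ell^{3/2}}.$$
For large $C_3$, (4.8) and Lemma 4.3 show that this pair satisfies the size conditions of Proposition 3.2. Furthermore,
$$\operatorname{dist}(te_1,\{w=0\})\le C_2\big(r/\ell+\varepsilon^{1/3}|t|^{4/3}\big)\qquad\text{for }|t|\le1 .$$
Fix $\varepsilon$ with $C_2\varepsilon^{1/3}\le\delta$, and apply Proposition 3.2 with the radius $C_2r/(\delta\ell)\le\frac12$. It gives $g\le C\ell^{3/2}(r/\ell)^2\le Cr^2/m$ in $B_r(x)$. $\square$

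**THEOREM 4.1.** *Let $D\subset\mathbb R^2$ be open, $0<\psi\in C^{2,\beta}_{\rm loc}(D)$ with $\beta>0$, and $f\in L^p_{\rm loc}(D)$ with $p>2$. Then every KKT pair in $D$ satisfies*
$$y\in C^{2,1/2}_{\rm loc}(D),\qquad u=-\Delta y\in C^{0,1/2}_{\rm loc}(D),$$
*and $\lambda(B_r(x))\le Cr$ for small $r$, locally uniformly in $x$.*

*Proof.* The bound on $\lambda$ is contained in Lemma 4.2. Fix a disc $B_{2\varrho}(x_0)\Subset B$. By (4.4), it suffices to find $N\ge1$ and $r_1>0$ such that for all $r\le r_1$
$$|T(x,r)|\le Nr^{1/2}\qquad\text{if }|x-x_0|\le\varrho+r^{1/4}.\tag{4.9}$$
Let $\Lambda\ge16$. We assume (4.9) at the scale $\rho=\Lambda r\le r_1$ and derive it at the scale $r$. The constants below do not depend on $\Lambda$ or $N$. Let $|x-x_0|\le\varrho+r^{1/4}$ and $m=m(x,r)$.

Suppose first that $m\le C_1\rho^{1/2}$. Then $S_r(0)\le Cr\rho^{1/2}$. With $\tau=r$, (4.5) and (4.6) give $|T(x,r)|\le C\Lambda^{1/2}r^{1/2}$.

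Otherwise, (4.3) with $R=\rho/2$ gives $S_\rho(0)\ge c_1m\rho$. Put
$$\tau=\frac{c_1m\rho^{1/2}}{4N}\le C\rho^{1/2}.$$
If $r_1$ is small, then $|X(t)-x_0|\le\varrho+\rho^{1/4}$ for $|t|\le\tau$. On this interval, (4.9) at the scale $\rho$ and (4.5) give $|S_\rho'|\le2N\rho^{1/2}$. Hence $S_\rho(t)\ge c_1m\rho/2$, and so $m(X(t),\rho)\ge cm$.

By Lemma 4.4 we have $g\le C\rho^2/m$ in $B_\rho(X(t))$. Thus (4.7) yields $|S_r''|\le C\Lambda^2/m$ for $|t|\le\tau$. Now (4.5) and (4.6) give
$$|T(x,r)|\le Cr+\frac{Cmr}\tau+\frac{C\tau\Lambda^2}m\le C\big(\Lambda^{-1/2}N+\Lambda^{5/2}\big)r^{1/2}.$$

The last bound holds in both cases. Fix $\Lambda$ with $C\Lambda^{-1/2}\le\frac12$. Then choose $N\ge2C\Lambda^{5/2}$ so large that (4.9) holds for $r_1/\Lambda\le r\le r_1$, which is possible because $T$ is bounded. Induction over the scales proves (4.9). $\square$

Combining Theorem 4.1 with Lemma 2.1 gives the following.

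**COROLLARY 4.1.** *Let $d=2$, and let* (H1) *and* (H2) *hold. Then the solution of* (P) *belongs to $C^{2,1/2}_{\rm loc}(\Omega)\times C^{0,1/2}_{\rm loc}(\Omega)$. If $\Omega$ is a rectangle and $\psi$ is constant, then it belongs to $C^{2,1/2}(\overline\Omega)\times C^{0,1/2}(\overline\Omega)$.*

*Remark* 4.1. On a rectangle with constant $\psi$, the solution of (P) therefore also solves the problem with sufficiently wide control bounds. In this case the $L^r$ regularity of the control, which [10] enforces through such bounds, holds automatically at the optimum.

## 5. Examples

Both examples are first constructed for the linearized constraint $\partial_1z\le0$ and then transferred to (P).

LEMMA 5.1. *Let $K\subset B_R\subset\mathbb R^d$ be compact, and let $\mu\ge0$ be a finite measure on $K$. Let $z\in H^2_{\rm loc}\cap C^1(\mathbb R^d)$ be smooth outside $K$, with $\nabla z=0$ on $K$ and $\Delta^2z-\partial_1\mu\in C^\infty(\mathbb R^d)$. Assume that*
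$$\partial_1z<0\quad\text{and}\quad|\nabla z|^2\le-C\,\partial_1z\qquad\text{on }\overline{B_R}\setminus K.\tag{5.1}$$
*Let $\psi\equiv1$ and $\nu\ge0$. Then there is $f_d\in C^1_c(\Omega)$, smooth if $\nu=0$, for which the following holds up to a translation and a dilation. The active set of* (P) *is $K$, the unique multiplier is $\varepsilon\mu$ for some $\varepsilon>0$, and $y=x_1+\varepsilon z$ near $K$.*

*Proof.* Choose a smooth $\theta$ with bounded support such that $\theta=1$ on $[0,R]$, while $0\le\theta(s)<1$ and $-1<s\theta'(s)\le0$ for $s>R$. The gradient of $Y=x_1\theta(|x|)$ is the image of $e_1$ under a symmetric matrix with eigenvalues $\theta$ and $\theta+|x|\theta'$. Hence $|\nabla Y|<1$ for $|x|>R$.

Let $y=Y+\varepsilon\chi z$, where $\chi\in C_c^\infty$ equals $1$ near $\overline{B_R}$. For small $\varepsilon$, (5.1) gives $|\nabla y|^2\le1+\varepsilon\partial_1z$ on $\overline{B_R}$. Outside $B_R$ we have $|\nabla y|<1$, because $\nabla Y\cdot\nabla z\le-c$ near $\partial B_R$ and $|\nabla Y|\le1-c$ farther out.

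Since $\nabla y=e_1$ on $K$, the pair $(y,\varepsilon\mu)$ satisfies (2.1) with $f=\Delta^2y-\varepsilon\partial_1\mu\in C_c^\infty$. A rescaling $y\mapsto\ell\,y((\cdot-x_0)/\ell)$ moves all supports into $\Omega$. Put $f_d=f+\nu y$.

Let $\tilde y$ be feasible. Its mollifications satisfy the gradient bound near $\operatorname{supp}y$, so (2.1) gives in the limit
$$\int\Delta y\,\Delta(\tilde y-y)\ge\int f(\tilde y-y).$$
Thus $y$ is optimal. Finally, the difference of two multipliers has compact support and is annihilated by $\partial_1$, so it vanishes. $\square$

Below we use Borel's lemma, by which every formal power series with smooth coefficients is the Taylor series of a smooth function. We also use the local bound $(\omega')^2\le C\omega$ for smooth $\omega\ge0$.

### 5.1. A planar example

Let $I=[-1,1]\times\{0\}$, $\zeta=x_1+ix_2$, $G=\zeta\sqrt{1-\zeta^{-2}}$, and $u_0=\operatorname{Re}G$. The function $u_0$ is continuous, even in $x_2$, harmonic outside $I$, and zero on $I$. Computing the jump of $\partial_2u_0$ gives
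$$-\Delta u_0=\partial_1\big(m_0\,\mathcal H^1|_I\big),\qquad m_0(x_1)=2\sqrt{1-x_1^2}.$$
In the closed upper half-plane let $G_1'=G$ and $G_2'=G_1$, with $G_1(0)=G_2(0)=0$. Set
$$z_0=-\tfrac12\big(x_2\operatorname{Im}G_1+\operatorname{Re}G_2\big),$$
and extend $z_0$ evenly in $x_2$. Then $\partial_2z_0=-\frac12x_2u_0$ and $-\Delta z_0=u_0$ in $\mathbb R^2$. Moreover,
$$-2\partial_1z_0=\int_0^{x_1}u_0(t,0)\,dt+\int_0^{|x_2|}s\,\partial_1u_0(x_1,s)\,ds\ge0,$$
because $t\,u_0(t,0)\ge0$ and $\partial_1u_0=\operatorname{Re}(1-\zeta^{-2})^{-1/2}>0$ outside $I$. The first integral is positive for $|x_1|>1$.

Next we give the active set an interior. For $|x_1|<1$ we have $z_0=V_0(x_1,|x_2|)$, where $V_0$ is biharmonic and odd in $x_2$, and its Taylor series in $x_2$ begins with $m_0'x_2^3/12$. Choose a positive $m_1\in C^\infty(-1,1)$ with $m_1=2$ for $|x_1|\le\frac14$ and $m_1=m_0$ for $|x_1|\ge\frac12$.

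There is a unique formal biharmonic series, odd in $x_2$, that begins with $m_1'x_2^3/12$. Borel's lemma and a partition of unity in $x_1$ give a smooth $V$, odd in $x_2$, which has this Taylor series and satisfies
$$V=0\ \text{ for }|x_1|\le\tfrac15,\qquad V=V_0\ \text{ for }\tfrac35\le|x_1|<1 .$$
Let $z_1=V(x_1,|x_2|)$ for $|x_1|<1$ and $z_1=z_0$ elsewhere, and let $\mu=m_1\mathcal H^1|_I$. Since $\Delta^2V$ vanishes to infinite order on $x_2=0$, the distribution $\Delta^2z_1-\partial_1\mu$ is smooth.

Let $\omega\ge0$ be smooth, even, nondecreasing on $[0,\infty)$, and zero exactly on $[-\frac16,\frac16]$. Put
$$z=z_1-x_2^2\int_0^{x_1}\omega(t)\,dt-x_1\omega(x_2),\qquad K=I\cup[-\tfrac16,\tfrac16]^2 .$$
In $\overline{B_2}$ we have $\partial_1z_1\le0$, except for $\frac15\le|x_1|\le\frac35$, where $\partial_1z_1\le Cx_2^2$. If $\omega(\frac15)$ is large, it follows that
$$-\partial_1z\ge\tfrac12x_2^2\,\omega(x_1)+\omega(x_2),\qquad|\partial_2z|\le C\big(|x_2|\,\omega(x_1)+|\omega'(x_2)|\big).$$
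Also $\partial_1z(x_1,0)<0$ for $|x_1|>1$, and $\nabla z=0$ on $K$. Thus Lemma 5.1 applies with $R=2$.

Near $(1,0)$, the function $-\Delta z$ differs from $u_0$ by a smooth function, and $u_0(x_1,0)=\sqrt{(x_1^2-1)^+}$ there. Inside the square, $\mu=2\mathcal H^1|_I$.

### 5.2. A spatial example

Write $x=(t,x')\in\mathbb R\times\mathbb R^2$ and $q=|x'|^2$. On functions of $(t,q)$ we have $\Delta=\partial_t^2+4\partial_q\,q\,\partial_q$. For a small $\kappa\in(0,\frac18]$ and $|t|<1$ put
$$a=\kappa\,e^{-1/(1-t^2)},\qquad\rho=e^{-1/a},\qquad\sigma=ta,$$
and extend these functions by zero. Then $ta'<0$ for $0<|t|<1$, $|a'|\le C|t|$, and $\rho'=\rho a'/a^2$. The set $\{q\le\rho(t),\ |t|\le1\}$ is a needle with a spine at each end.

Constants, including the exponents $n$ below, do not depend on $\kappa$. We write $O^*(\rho^j)$ for a function of $t\in(-1,1)$ whose derivatives of every order are bounded by $C\rho^ja^{-n}$, with $C$ and $n$ depending on the order. For $j>0$ such a function extends smoothly by zero.

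*The leading term.* With $\Psi(\xi)=(\xi+1)\log\xi-2(\xi-1)$, let
$$F=(q+\rho)(1+a\log q)-2a(q-\rho)=a\rho\,\Psi(q/\rho),\qquad Z_0=-tF .$$
For $|t|\ge1$ this means $F=q$. For $|t|<1$ we have $F=F_q=F_{qq}=0$ and $F_{qqq}=a/\rho^2$ at $q=\rho$.

Let $\rho<q\le1/e$ and $L=\log(q/\rho)$, so that $aL\le1$. The behavior of $\Psi$ and $\Psi'$ at $1$ and at $\infty$ gives
$$F\ge\frac{c\,aL(q-\rho)^2}q,\qquad\frac{c\,aL(q-\rho)}q\le F_q\le\frac{aL(q-\rho)}q,\qquad qF_q^2\le CF.\tag{5.2}$$
Regard $F$ as a function of $(a,q)$. From $(qF_q)_q=1+a\log q$ we get $(qF_{aq})_q=\log q\le-1$, with $F_a=F_{aq}=0$ at $q=\rho$. Hence $-F_a\ge(q-\rho)^2/(2q)$, and
$$W:=-\partial_tZ_0=F+ta'F_a\ge F+|ta'|\frac{(q-\rho)^2}{2q}.\tag{5.3}$$

*The correction.* We modify $Z_0$ so that its bilaplacian becomes smooth. Put
$$D_0=\tfrac18\sigma''\rho^2(2\log\rho+3),\qquad V_0=D_0-\sigma\rho,\qquad V_1=-\sigma .$$
The series $\sum V_j(t)q^j$ is formally biharmonic if
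$$16(j+1)^2(j+2)^2V_{j+2}=-8(j+1)^2V_{j+1}''-V_j''''\qquad(j\ge0),$$
and we define $V_j$ for $j\ge2$ by this recursion. In particular, $V_2=\sigma''/8+O^*(\rho)$.

By Borel's lemma there is a smooth $D_2(t,q)$, odd in $t$ and zero for $|t|\ge1$, whose Taylor series at $q=0$ is $\sum_{j\ge2}V_jq^{j-2}$. The cutoffs in Borel's construction depend only on bounds for the coefficients, so each derivative of $D_2$ is bounded uniformly in $\kappa$.

Let $\Phi=(D_0+q^2D_2)\log q$, and let $\Pi$ be its second-order Taylor polynomial in $q$ at $q=\rho(t)$. At $q=\rho$, both $\Phi$ and $\Phi_q$ are $O^*(\rho)$. By the choice of $D_0$, also
$$\Phi_{qq}=-D_0\rho^{-2}+V_2(2\log\rho+3)+O^*(\rho)=O^*(\rho).$$
Thus the coefficients of $\Pi$ are $O^*(\rho)$, and $\Pi$ extends smoothly by zero.

Set $E=\Phi-\Pi$ and $Z=Z_0+E$. Up to a smooth function of $(t,q)$, we have $Z=V\log q$, where $V$ is smooth with Taylor series $\sum V_jq^j$. Now $\Delta(V\log q)=\Delta V\log q+8V_q$ for $q>0$, and $\Delta^2V$ vanishes to infinite order at $q=0$. Hence $\Delta^2Z$ extends from $q>0$ to a smooth function $f_0(t,q)$. It is odd in $t$ and bounded uniformly in $\kappa$ for $q\le1$.

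*The constraint.* Let $|t|<1$ and $\rho\le q\le1/e$. By the formula for $D_0$ and the oddness of $D_2$,
$$|\Phi_{qqq}|\le C|t|a^{-n}/q,\qquad|\Phi_{tqqq}|\le Ca^{-n}/q.\tag{5.4}$$
Differentiating $E=\frac12\int_\rho^q(q-s)^2\Phi_{qqq}(t,s)\,ds$ gives
$$|E_t|\le Ca^{-n}(q-\rho)^2(L+|ta'|),\qquad|E_q|\le Ca^{-n}(q-\rho)L .$$
By (5.2) and (5.3), we obtain $|E_t|\le Cqa^{-n}W$ and $|E_q|\le Cqa^{-n}F_q$. For $q\le\sqrt\rho$ and small $\kappa$, the factor $Cqa^{-n}$ is at most $\frac12$.

For $q\ge\sqrt\rho$ we have $W\ge F\ge q/4$. Estimating $\Phi$ and $\Pi$ separately gives $|Z_q|\le C$ and
$$|E_t|\le Cq\big(q|\log q|+\sqrt\rho\,a^{-n}\big).$$
The right-hand side is at most $q/8$ if $q\le q_0$ and if $q_0$ and $\kappa$ are small. In both ranges,
$$-Z_t\ge F/2>0,\qquad qZ_q^2\le CF,\qquad|Z_q|\le C\qquad\text{for }\rho<q\le q_0.\tag{5.5}$$
These bounds also hold for $1\le|t|\le3$, where $Z=-tq$.

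*The multiplier.* Let $z_1=Z$ for $q>\rho(t)$ and $z_1=0$ otherwise. On the surface $q=\rho(t)$, $|t|<1$, the function $Z$ vanishes together with its first two derivatives. Away from the tips $(\pm1,0)$ we therefore have $\Delta z_1=1_{\{q>\rho\}}\Delta Z$ and
$$\Delta^2z_1=f_0\,1_{\{q>\rho\}}-J(t)\,\delta(q-\rho(t)),\qquad J=-Z_{qqq}(t,\rho)\,(4\rho+\rho'^2)^2,\tag{5.6}$$
with $J=0$ for $|t|\ge1$. The function $J$ is odd. By (5.4), $8\sigma\le J\le32\sigma$ on $(0,1)$ for small $\kappa$.

Since $|z_1|\le Cq$, cutting off a ball of radius $s$ around a tip causes an error $O(s)$ in the weak formulations. Both identities thus hold in all of $\mathbb R^3$. Locally $|\Delta z_1|\le C(1+|\log q|)$, so $z_1\in H^2_{\rm loc}\cap C^1$.

For $0<q<\rho(0)$, let $\tau=\tau(q)\in(0,1)$ solve $\rho(\tau)=q$. Define
$$M(t,q)=\frac{J(\tau)}{|\rho'(\tau)|}+\int_{|t|}^\tau f_0(s,q)\,ds\quad\text{for }|t|<\tau,$$
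and $M=0$ elsewhere. The substitution $q=\rho(\tau)$ shows that $M\in L^1(\mathbb R^3)$. Since $a(\tau)=1/|\log q|$ and $|a'(\tau)|\le C\tau$, the first term is at least $c/(q|\log q|^3)$. For small $\kappa$ it dominates the second, so
$$M\ge\frac c{q|\log q|^3}\qquad\text{for }0<q<\rho(t).\tag{5.7}$$
Differentiating along the lines $x'=\text{const}$ gives $\partial_tM=-f_0\,1_{\{q<\rho\}}-J\,\delta(q-\rho)$. With $\mu=M\,dx$, (5.6) becomes $\Delta^2z_1-\partial_t\mu=f_0$.

Finally, fix $\kappa$ so small that also $\rho<q_0/2$. Let $\omega$ be smooth, nondecreasing, and zero exactly on $(-\infty,1]$, and put
$$z=z_1-\int_0^t\omega(s^2/4)\,ds-t\,\omega(2q/q_0),\qquad K=\{|t|\le2,\ q\le\rho(t)\}.$$
Then $z$ is smooth outside $K$, and $\nabla z=0$ on $K$. Condition (5.1) with $R=3$ follows from (5.5) for $q\le q_0$. For $q\ge q_0$ it holds if $\omega(2)$ is large. Hence Lemma 5.1 applies.

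In the interior of the needle we have $\Delta z=0$, whereas $-\Delta z=4t$ on $\{1<t<2,\ q<q_0/2\}$. Both open sets have the tip $(1,0)$ in their closure. Moreover, by (5.7), $M$ does not belong to $L^s$, $s>1$, near any point of the axis inside the needle.

The two constructions prove the following.

**THEOREM 5.1.** *Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain, $\psi\equiv1$, and $\nu\ge0$. There is $f_d\in C_c^1(\Omega)$, with $f_d\in C_c^\infty(\Omega)$ if $\nu=0$, such that* (P) *has a unique multiplier $\lambda$ in $\Omega$ and the following holds.*

(i) *If $d=2$, then $u\notin C^{0,\theta}_{\rm loc}(\Omega)$ for every $\theta>\frac12$. Near some interior point of the active set, $\lambda$ is a positive multiple of the length measure on a segment. In particular, all exponents in Theorem 4.1 are sharp.*

(ii) *If $d=3$, then $u$ has no continuous representative, so $y\notin C^2(\Omega)$. The multiplier is an integrable function, but near some interior point of the active set it belongs to no space $L^s$ with $s>1$.*

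## Appendix A. Auxiliary result

The following lemma is an instance of Maz'ya's smooth truncation [13].

LEMMA A.1. *Every compactly supported $w\in H^2(\mathbb R^2)$ with $w\ge0$ is the $H^2$ limit of nonnegative functions in $C_c^\infty(\{w>0\})$.*

*Proof.* For $\delta>0$, integration by parts, justified by mollification, gives
$$\int\frac{(\partial_iw)^4}{(w+\delta)^2}=3\int\frac{(\partial_iw)^2\,\partial_i^2w}{w+\delta}.$$
By the Cauchy–Schwarz inequality and monotone convergence, $|\nabla w|^2/w\in L^2(\{w>0\})$.

Let $\phi\ge0$ be smooth, with $\phi(s)=0$ for $s\le1$ and $\phi(s)=s$ for $s\ge2$. Since $w$ is continuous, $w_\delta=\delta\phi(w/\delta)$ has compact support in $\{w>0\}$. Moreover,
$$D^2w_\delta=\phi'(w/\delta)\,D^2w+\delta^{-1}\phi''(w/\delta)\,\nabla w\otimes\nabla w .$$
The first term tends to $D^2w$ in $L^2$, because $D^2w=0$ a.e. on $\{w=0\}$. The second is bounded by $C\,1_{\{\delta<w<2\delta\}}|\nabla w|^2/w$ and tends to zero in $L^2$. Hence $w_\delta\to w$ in $H^2$, and it remains to mollify $w_\delta$. $\square$
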